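\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{prb}{Problem}
\newtheorem{trm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shortest Spacecraft Slews among Regular Exclusion Cones:\\ No Saddle Points Below a Full Turn, yet NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how nonconvex the minimum-angle reorientation of a spacecraft among exclusion cones is. The cones may have any number, size and overlap, subject to a regularity condition that holds for almost all apertures. Among slews shorter than a full turn, each deformation class, or route, contains exactly one stationary slew. That slew is the optimum of its route, and a midpoint iteration converges to it geometrically from every guess on the route. The full-turn threshold is sharp. For inertia-weighted costs, a threshold independent of the apertures exists if and only if the sensors lie on principal axes of the weight. In contrast, computing the globally shortest slew to exponentially small error is NP-hard. This holds with one bright object, with identical and well-separated (exponentially narrow) cones, and after unlimited offline processing of the sensor layout.
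\end{abstract}

\section{Introduction}
A spacecraft that turns from one target to the next has to keep its telescopes and star trackers away from the Sun, the Earth and the Moon. Each such requirement removes a solid torus from the attitude space, and the remaining set is nonconvex. Guidance methods differ mainly in how they cope with this nonconvexity.

Potential field and reference governor methods give up optimality in exchange for a closed-form law \cite{lee,source,nakano23,nakano26,sawant}. The starting point of this paper is the explicit reference governor of Nicotra, Liao-McPherson, Burlion and Kolmanovsky \cite{source}. It leaves torque saturation to a dynamic safety margin, so that what remains is the kinematic problem of steering a reference around the cones. That work treats one bright object and non-overlapping cones, and adds a special term to its navigation field to escape the saddle points caused by the cones.

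Path planning methods sample the attitude space and search a graph \cite{frazzoli,tan}. They can handle overlapping cones, but their output is generally not optimal.

Trajectory optimization methods rely on optimality conditions, relaxations or integer variables \cite{biggs,kim,eren}. When a local solver stops, one generally knows only that its output is stationary. It might be a saddle point, or one of many local minima that pass the cones in the same way. Hidden convexity is known for certain problems whose unknown is a single rotation \cite{hidden}, but these results do not concern paths.

This paper shows that, below an explicit length, the only nonconvexity of the shortest slew problem is the discrete choice of a route around the cones. For regular cones and the total rotation angle as the cost: (i) each route of slews shorter than $2\pi$ contains exactly one stationary slew, which is its optimum; (ii) a local iteration converges to that slew geometrically from anywhere on the route; (iii) that slew cannot jump or bifurcate as the data vary, as long as the cones stay regular and the length stays below $2\pi$; and (iv) the global optimum is nevertheless NP-hard to compute to exponential accuracy, already in the setting of \cite{source}. Statements (i)--(iii) extend to weighted costs, such as kinetic energy, with a threshold that depends only on the weight, exactly when the sensors lie on principal axes. No such threshold exists for general obstacles in three dimensions, where a small ball produces arbitrarily short saddle paths. All results concern kinematic costs; torque-limited minimum time is not addressed.

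The reason behind (i)--(iii) is that the spacecraft can spin about a sensor axis without changing the corresponding constraint, so that each constraint surface is ruled by geodesics. The closest earlier work is in metric geometry. Alexander, Berg and Bishop \cite{abb} bounded the curvature of a manifold with smooth boundary by studying limits of nearby geodesics, an idea that is reused in Proposition \ref{prp:comp}. Related bounds are known for two-convex subsets of Euclidean three-space \cite{akp} and for ramifications of the sphere along Hopf circles \cite{pp}. Bowditch \cite{bowditch} studied deformations of short loops under such bounds using Birkhoff's shortening process \cite{birkhoff}, a relative of the elastic bands of robotics \cite{band}. For disjoint cones, the curvature bound underlying (i) can be read off from \cite{abb} once the ruling is noticed. The proof given here works directly with Lagrange multipliers, which lets it cover the edges and corners of overlapping cones as well as weighted costs.

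As for (iv), shortest paths among polyhedra in $\real^3$ are NP-hard \cite{canny}. With one bright object, however, the constraints are just discs on a two-dimensional sphere, and hardness has a different cause. The roll accumulated during a slew is a geometric phase \cite{montgomery}, and this phase can be made to add integers.

\section{Preliminaries}
Attitudes are matrices $R\in SO(3)$, and $\hat w y=w\times y$. A tangent vector $R\hat\omega$ is identified with the body angular velocity $\omega$. A symmetric weight $W>0$ defines the Riemannian metric $\ip{\omega}{\omega'}=\omega^TW\omega'$, with norm $|\cdot|$, distance $d$, gradient $\nabla$, and covariant derivative $\nabla_t$ along curves. The covariant acceleration of a curve is
\begin{equation}\label{eq:acc}
\dot\omega+W^{-1}(\omega\times W\omega).
\end{equation}
Let $w_1,w_2,w_3$ be the eigenvalues of $W$. By Milnor's formulas \cite{milnor}, the largest sectional curvature is
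\begin{equation}\label{eq:K}
K=\max_{\{i,j,k\}=\{1,2,3\}}\frac{2w_k(w_i+w_j)-3w_k^2+(w_i-w_j)^2}{4w_1w_2w_3}.
\end{equation}
Taking $w_k$ to be the smallest eigenvalue shows that $K>0$. Define
\begin{equation}
L_W=\pi/\sqrt K .
\end{equation}
For $W=I_3$ one has $K=1/4$ and $L_W=2\pi$, a full turn. Standard facts on Jacobi fields and second variation can be found in \cite{docarmo}. The letter $C$ denotes constants that may change from line to line.

\section{Modeling and Problem Statement}
Consider the attitude kinematics $\dot R=R\hat\omega$, which may describe either the spacecraft or the auxiliary reference of a governor.

\textbf{Exclusion Cones}: For $i=1,\ldots,l$, let $e_i$ be a Euclidean unit vector in the body frame, $h_i$ a Euclidean unit vector in the inertial frame, and $\psi_i\in(0,\pi)$. The admissible set $\cR$ is defined by
\begin{equation}\label{eq:cones}
g_i(R):=h_i^TRe_i-\cos\psi_i\le0,\qquad i=1,\ldots,l.
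\end{equation}
Inclusion cones are obtained by replacing $(h_i,\psi_i)$ with $(-h_i,\pi-\psi_i)$. The Riemannian Hessian of $g_i$ is denoted by $H_i$.

\begin{ass}[Regularity]\label{ass:reg}
At each $R\in\cR$, some tangent vector has a negative inner product with the gradient of every active constraint.
\end{ass}

This is the Mangasarian--Fromovitz condition. It holds if the sets $\{g_i\ge0\}$ are pairwise disjoint, as they are in \cite{source}. For any axes, it also holds for almost every $(\psi_1,\ldots,\psi_l)$. Indeed, Sard's theorem applied to each map $R\mapsto(h_i^TRe_i)_{i\in I}$, $I\subseteq\{1,\ldots,l\}$, shows that the active gradients are then linearly independent.

\begin{ass}[Principal axes]\label{ass:axes}
Each $e_i$ is an eigenvector of $W$.
\end{ass}

For $W=I_3$, Assumption \ref{ass:axes} places no restriction on the sensors.

\textbf{Slews}: A slew is a Lipschitz curve $\gamma:[0,1]\to\cR$. Its length is $L(\gamma)=\int_0^1|\dot\gamma|\,dt$, and $d_\cR(a,b)$ is the infimal length of a slew from $a$ to $b$. For $W=I_3$, the length is the total rotation angle, which is proportional to the slew time under a rate limit. If $J$ is the inertia matrix, $W=J^2$ corresponds to slew time under a bound on the norm of the angular momentum. For $W=J$, shortest slews flown at constant speed minimize the integral of the kinetic energy.

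A slew is \emph{stationary} if its velocity is Lipschitz and there are bounded measurable multipliers $\lambda_i$ such that, almost everywhere,
\begin{equation}\label{eq:kkt}
\nabla_t\dot\gamma=\sum_i\lambda_i\nabla g_i,\qquad\lambda_i\ge0,\qquad\lambda_i\,g_i(\gamma)=0 .
\end{equation}
These are the Karush--Kuhn--Tucker conditions. In the body frame, the first one reads $W\dot\omega+\omega\times W\omega=\sum_i\lambda_i\,e_i\times R^Th_i$. Local minimality always refers to the uniform topology and fixed endpoints.

\textbf{Routes}: A slew is \emph{short} if $L(\gamma)<L_W$. Two short slews from $R_0$ to $R_1$ follow the same \emph{route} if their constant-speed parameterizations are joined by a continuous family of slews from $R_0$ to $R_1$ whose speeds are bounded by a constant smaller than $L_W$. Informally, one can be deformed into the other without entering a cone and without stretching to length $L_W$.

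\subsection{Problem Statement}
\begin{prb}
Given $R_0,R_1\in\cR$, determine:
\begin{enumerate}[1.]
\item Which stationary slews can exist on a route, and whether local descent finds the best slew of the route;
\item Whether the best slew over all routes can be computed efficiently.
\end{enumerate}
\end{prb}

Section \ref{sec:local} compares neighboring stationary slews. Section \ref{sec:descent} turns this comparison into a contraction. Section \ref{sec:main} answers both questions.

\section{Local Analysis}\label{sec:local}
The first proposition gathers regularity properties, of a kind familiar from obstacle problems, that do not depend on the shape of the constraints.

\begin{prp}\label{prp:reg}
Under Assumption \ref{ass:reg}, there are $C,\ell_0>0$ such that:
\begin{enumerate}[1.]
\item $d_\cR(a,b)\le C\,d(a,b)$ for all sufficiently close $a,b\in\cR$;
\item A stationary slew has constant speed $L$ and satisfies $\sum_i\lambda_i\le CL^2$. A sequence of stationary slews of bounded length has a subsequence that converges in $C^1$ to a stationary slew, and whose multipliers converge weak-$*$ to multipliers of the limit;
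\item If $d_\cR(a,b)<\infty$, some shortest slew from $a$ to $b$ is stationary;
\item A stationary slew of length at most $\ell_0$ is the unique constant-speed shortest slew between its endpoints.
\end{enumerate}
\end{prp}
\begin{proof}
The proof is given in Appendix \ref{app:reg}.
\end{proof}

If $d_\cR(a,b)\le\ell_0$, there is thus a unique constant-speed shortest slew $[a,b]$. By Points 2 and 4, it depends continuously on $(a,b)$. Its midpoint is denoted by $m(a,b)$. Since small subarcs of a local minimizer are shortest, every constant-speed local minimizer of length is stationary.

\subsection{Contribution of the Constraints}
The constraints enter the second variation through the term $\sum_i\lambda_iH_i$, which can be arbitrarily negative on a narrow cone. The next proposition shows that this term is always compensated by the rotation that a variation must undergo to stay tangent to the constraint.

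\begin{prp}\label{prp:kato}
Let Assumptions \ref{ass:reg} and \ref{ass:axes} hold, and let $\gamma$ satisfy \eqref{eq:kkt}. Let $\eta$ be a locally absolutely continuous vector field along $\gamma$ with $\lambda_i\ip{\nabla g_i}{\eta}=0$ almost everywhere, for all $i$. Then, almost everywhere,
\begin{equation}\label{eq:kato}
|\nabla_t\eta|^2+\sum_i\lambda_iH_i(\eta,\eta)\ \ge\ \Bigl(\frac{d}{dt}|\eta|\Bigr)^2 .
\end{equation}
\end{prp}
\begin{proof}
By \eqref{eq:acc} and Assumption \ref{ass:axes}, the spin $t\mapsto R\exp(t\hat e_i)$ is a geodesic for every $R$, and $g_i$ is constant along it. The plane $\nabla g_i^\perp$ therefore contains a nonzero vector $V$ with $H_i(V,V)=0$. Hence $H_i$ is not definite on that plane, that is,
\begin{equation}\label{eq:ruled}
H_i(V_1,V_1)H_i(V_2,V_2)\le H_i(V_1,V_2)^2\quad\text{if }V_1,V_2\perp\nabla g_i .
\end{equation}

If $\gamma$ is constant, the multipliers vanish and \eqref{eq:kato} is clear. Otherwise, rescale time so that $T=\dot\gamma$ has unit norm; all terms of \eqref{eq:kato} scale alike. Write $A=\nabla_tT$ and $\eta=aT+\xi$ with $\xi\perp T$.

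Almost everywhere on $\{\lambda_i>0\}$, both $\ip{\nabla g_i}{T}$ and $\ip{\nabla g_i}{\xi}$ vanish. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Thus, almost everywhere on $\{\lambda_i>0\}$,
\begin{equation}\label{eq:diff}
H_i(T,T)=-\ip{\nabla g_i}{A},\quad H_i(T,\xi)=-\ip{\nabla g_i}{\nabla_t\xi}.
\end{equation}
Multiplying by $\lambda_i$ and summing gives
\[
\sum_i\lambda_iH_i(\eta,\eta)=-a^2|A|^2-2a\ip{A}{\nabla_t\xi}+\sum_i\lambda_iH_i(\xi,\xi).
\]
The vector $A$ is orthogonal to $T$ and $\xi$, so $\ip{\nabla_t\xi}{T}=-\ip{\xi}{A}=0$ and $|\nabla_t\eta|^2=\dot a^2+|aA+\nabla_t\xi|^2$. The left side of \eqref{eq:kato} therefore equals
\begin{equation}\label{eq:reduced}
\dot a^2+|\nabla_t\xi|^2+\sum_i\lambda_iH_i(\xi,\xi).
\end{equation}
Since $|\eta|^2=a^2+|\xi|^2$, the right side of \eqref{eq:kato} is at most $\dot a^2+(\frac d{dt}|\xi|)^2$. It suffices to bound \eqref{eq:reduced} from below by this quantity. This is immediate where $\xi=0$ or all multipliers vanish.

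At the remaining times, every gradient with $\lambda_i>0$ is orthogonal to the plane spanned by $T$ and $\xi$. The attitude space has dimension three, so these gradients are parallel. By Assumption \ref{ass:reg}, they are positive multiples of one unit vector $u$. Thus $A=|A|u$, with $|A|=\sum_i\lambda_i|\nabla g_i|>0$. Substituting \eqref{eq:diff} into \eqref{eq:ruled} yields
\[
H_i(\xi,\xi)\ge-\frac{|\nabla g_i|}{|A|}\ip{u}{\nabla_t\xi}^2\quad\text{whenever }\lambda_i>0,
\]
and hence $\sum_i\lambda_iH_i(\xi,\xi)\ge-\ip{u}{\nabla_t\xi}^2$. Expanding $\nabla_t\xi$ in the orthonormal basis $T,\xi/|\xi|,u$ gives $|\nabla_t\xi|^2=(\frac d{dt}|\xi|)^2+\ip{u}{\nabla_t\xi}^2$, which completes the proof.
\end{proof}

\subsection{Neighboring Stationary Slews}
As a consequence, stationary slews obey a sensitivity bound in which the cones do not appear.

\begin{prp}\label{prp:comp}
Let Assumptions \ref{ass:reg} and \ref{ass:axes} hold, let $\gamma$ be a short stationary slew, and set $\nu=\pi L(\gamma)/L_W<\pi$. Let $\sigma_k$ be stationary slews of bounded length, with arbitrary endpoints, that converge uniformly to $\gamma$. Then $d_k(t)=d(\gamma(t),\sigma_k(t))$ satisfies, uniformly in $t$,
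\begin{multline}\label{eq:comp}
d_k(t)\le\frac{\sin(\nu(1-t))}{\sin\nu}\,d_k(0)+\frac{\sin(\nu t)}{\sin\nu}\,d_k(1)\\+o\bigl(d_k(0)+d_k(1)\bigr).
\end{multline}
For $\nu=0$, the two ratios are read as $1-t$ and $t$.
\end{prp}
\begin{proof}
It suffices to show that every subsequence has a further subsequence satisfying \eqref{eq:comp}. We may assume $\varepsilon_k:=\max_td_k(t)>0$. Let $\lambda$ and $\lambda^k$ be multipliers of $\gamma$ and $\sigma_k$. By Proposition \ref{prp:reg}, we may also assume that $\sigma_k\to\gamma$ in $C^1$ and that $\mu^k=(\lambda+\lambda^k)/2$ converges weak-$*$ to a multiplier $\mu$ of $\gamma$. Define $\eta_k$ through the Riemannian exponential by $\sigma_k(t)=\exp_{\gamma(t)}\eta_k(t)$, so that $|\eta_k|=d_k$ and $\nabla_t\eta_k\to0$ uniformly.

\emph{Step 1: A differential inequality.} The second derivative of $\frac12d_k^2$ consists of a Hessian term and two acceleration terms. By the second variation formula, the Hessian term is the index form of the Jacobi field with end values $\dot\gamma$ and $\dot\sigma_k$ along $s\mapsto\exp_\gamma(s\eta_k)$, $s\in[0,1]$. This field has norm $L(\gamma)+o(1)$. Its derivative equals $\nabla_t\eta_k$ at $s=0$ and, by the Jacobi equation, varies by $O(d_k^2)$. Since $KL(\gamma)^2=\nu^2$, the Hessian term is at least $|\nabla_t\eta_k|^2-(\nu^2+o(1))d_k^2$.

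The acceleration of $\gamma$ contributes $-\sum_i\lambda_i\ip{\nabla g_i}{\eta_k}$. Where $\lambda_i>0$, we have $g_i(\gamma)=0\ge g_i(\sigma_k)$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
-\ip{\nabla g_i}{\eta_k}=|g_i(\sigma_k)|+\tfrac12H_i(\eta_k,\eta_k)+O(d_k^3).
\end{equation}
The acceleration of $\sigma_k$ is handled by exchanging the two curves. Setting $r_k=\sum_i\bigl(\lambda_i|g_i(\sigma_k)|+\lambda_i^k|g_i(\gamma)|\bigr)\ge0$, we obtain
\begin{multline}\label{eq:second}
\tfrac12(d_k^2)''\ge|\nabla_t\eta_k|^2+\sum_i\mu_i^kH_i(\eta_k,\eta_k)\\+r_k-(\nu^2+o(1))d_k^2 .
\end{multline}
Equation \eqref{eq:taylor} and its counterpart for $\sigma_k$ also give
\begin{equation}\label{eq:tangent}
2\mu_i^k\,|\ip{\nabla g_i}{\eta_k}|\le r_k+Cd_k^2 .
\end{equation}

\emph{Step 2: Passage to the limit.} Multiply \eqref{eq:second} by a smooth $\varphi\ge0$ with compact support in $(0,1)$, and integrate the left side by parts twice. This shows that $\int\varphi\,(|\nabla_t\eta_k|^2+r_k)=O(\varepsilon_k^2)$. Along a subsequence, $\eta_k/\varepsilon_k$ therefore converges to a field $\eta$, weakly in $H^1_{\rm loc}(0,1)$ and locally uniformly. Dividing \eqref{eq:tangent} by $\varepsilon_k$ and integrating against $\varphi$ gives $\mu_i\ip{\nabla g_i}{\eta}=0$ almost everywhere.

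Let $f=|\eta|$. Divide \eqref{eq:second} by $\varepsilon_k^2$, drop $r_k$, and use weak lower semicontinuity followed by Proposition \ref{prp:kato}. The result is
\[
\tfrac12(f^2)''\ge(f')^2-\nu^2f^2
\]
in the sense of distributions. Testing with $\varphi/f$ shows that $f''+\nu^2f\ge0$ on the open set $\{f>0\}$.

\emph{Step 3: Comparison.} Let $f_k=d_k/\varepsilon_k\le1$, and assume $f_k(0)\to\alpha_0$ and $f_k(1)\to\alpha_1$. By \eqref{eq:second}, $(f_k^2)''\ge-C$, so
\begin{equation}\label{eq:ends}
f_k(t)^2\le(1-t)f_k(0)^2+tf_k(1)^2+Ct(1-t).
\end{equation}
Let $F(t)=[\alpha_0\sin(\nu(1-t))+\alpha_1\sin(\nu t)]/\sin\nu\ge0$. Choose $\bar\nu\in(\nu,\pi)$ and set $\vartheta(t)=\cos(\bar\nu(t-\frac12))>0$. Suppose $f>F$ somewhere. By \eqref{eq:ends}, $(f-F)/\vartheta$ then attains a maximum $b>0$ at an interior point. There, $f-F-b\vartheta$ has a local maximum equal to zero. Near that point $f>0$, and
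\[
(f-F-b\vartheta)''\ge-\nu^2(f-F)+\bar\nu^2b\vartheta>0,
\]
which is a contradiction. Hence $f\le F$, and \eqref{eq:ends} gives $f_k\le F+o(1)$ uniformly on $[0,1]$. Since $\max f_k=1$, we have $\alpha_0+\alpha_1>0$. Thus $\varepsilon_k=O(d_k(0)+d_k(1))$, and \eqref{eq:comp} follows.
\end{proof}

\section{Descent Along a Route}\label{sec:descent}
Fix an integer $N\ge\max\{3,2L_W/\ell_0\}$. For $L<L_W$, let $\cC_L$ be the compact set of \emph{chains} $v=(v_0,\ldots,v_N)\in\cR^{N+1}$ with
\[
v_0=R_0,\qquad v_N=R_1,\qquad d_\cR(v_k,v_{k+1})\le L/N .
\]
The \emph{polygon} of a chain is the slew that traverses each $[v_k,v_{k+1}]$ in time $1/N$. Its speed is at most $L$. A \emph{sweep} $S$ applies the update
\begin{equation}\label{eq:sweep}
v_k\leftarrow m(v_{k-1},v_{k+1}),\qquad0<k<N,
\end{equation}
first to all odd $k$ and then to all even $k$. By the triangle inequality, each update preserves $\cC_L$ and does not lengthen the polygon.

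A fixed point of $S$ is a chain in which each interior waypoint is the midpoint of its neighbors. By Proposition \ref{prp:reg}, the polygons of the fixed points are exactly the stationary slews from $R_0$ to $R_1$ of length at most $L$.

\begin{prp}\label{prp:contract}
Let Assumptions \ref{ass:reg} and \ref{ass:axes} hold, let $L<L_W$, and define
\begin{equation}
c=\frac{\cos(\pi/N)}{\cos\bigl(\pi L/(NL_W)\bigr)}<1 .
\end{equation}
For each $v\in\cC_L$, the iterates $S^jv$ converge to a fixed point $S^\infty v$, and
\begin{equation}\label{eq:rate}
\max_kd_\cR\bigl((S^jv)_k,(S^\infty v)_k\bigr)\le\frac{2L\,c^{2j-1}}{1-c^2},\qquad j\ge1 .
\end{equation}
Moreover, $v$ and $S^\infty v$ are joined by a path in $\cC_L$, and the map $S^\infty$ is locally constant on $\cC_L$.
\end{prp}
\begin{proof}
Let $a(s),b(s)$ be curves in $\cR$ with Lipschitz constants $p,q$ and with $d_\cR(a(s),b(s))\le2L/N$. Apply \eqref{eq:comp} at $t=\frac12$ to the slews $[a(s),b(s)]$. At every $s$, the difference quotients of $m(a(s),b(s))$ have upper limit at most
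\begin{equation}\label{eq:mid}
\frac{p+q}{2\cos\bigl(\pi L/(NL_W)\bigr)} .
\end{equation}
Hence \eqref{eq:mid} is a Lipschitz constant for the curve of midpoints.

Set $\theta_k=\sin(\pi k/N)$, so that $\theta_{k-1}+\theta_{k+1}=2\cos(\pi/N)\theta_k$. Consider a path in $\cC_L$ whose $k$-th waypoint has Lipschitz constant $b\theta_k$. By \eqref{eq:mid}, one sweep reduces this constant to $cb\theta_k$ for odd $k$ and to $c^2b\theta_k$ for even $k$. By induction,
\begin{equation}\label{eq:shrink}
\text{after $j\ge1$ sweeps, all constants are at most }c^{2j-1}b .
\end{equation}

We next join $v$ to $Sv$ by such a path. For odd $k$, let $a=[v_k,v_{k-1}]$ and $b'=[v_k,v_{k+1}]$, with lengths $p,q\le L/N$. Move $v_k$ along $m(a(s),b'(s))$, $s\in[0,1]$. Its distance from $v_{k-1}$ is at most $(1-s)p+s(p+q)/2\le L/N$, and likewise for $v_{k+1}$, so the chain stays in $\cC_L$. By \eqref{eq:mid} and $N\ge3$, its speed is at most $2L/N\le L\theta_k$. Repeating this for even $k$ gives a path of duration two from $v$ to $Sv$, with $b=L$.

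By \eqref{eq:shrink}, $S^jv$ and $S^{j+1}v$ are joined by a path in $\cC_L$ on which each waypoint travels at most $2Lc^{2j-1}$. Concatenating these paths proves convergence, the bound \eqref{eq:rate}, and the existence of a path from $v$ to the limit. The limit is fixed because $S$ is continuous.

Finally, fix $L'\in(L,L_W)$. If two chains of $\cC_L$ are sufficiently close, joining their corresponding waypoints by shortest slews gives a Lipschitz path in $\cC_{L'}$, by Point 1 of Proposition \ref{prp:reg}. Applying \eqref{eq:shrink} with $L'$ in place of $L$ shows that the two chains have the same limit.
\end{proof}

The cones affect \eqref{eq:rate} only through the number $N$ of waypoints needed to resolve them.

\section{Main Results}\label{sec:main}
\subsection{One Stationary Slew per Route}
\begin{trm}\label{trm:main}
Let the cones \eqref{eq:cones} satisfy Assumptions \ref{ass:reg} and \ref{ass:axes}, and let $R_0,R_1\in\cR$. Then the following hold for slews from $R_0$ to $R_1$:
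\begin{enumerate}[1.]
\item Each route contains exactly one stationary slew. Up to reparameterization, it is the unique shortest slew of the route;
\item Every stationary slew shorter than $L_W$ is a local minimizer of length;
\item Started from the samples $\gamma(k/N)$ of any constant-speed slew $\gamma$ of length $L<L_W$, the iteration \eqref{eq:sweep} converges to the stationary slew on the route of $\gamma$, with the error bound \eqref{eq:rate};
\item For each $L<L_W$, only finitely many routes contain a slew of length at most $L$.
\end{enumerate}
In particular, for the total rotation angle these statements hold with $L_W=2\pi$ for every regular family of cones.
\end{trm}
\begin{proof}
For a slew $\gamma$ with speed at most $L<L_W$, let $v\in\cC_L$ be its samples and let $\gamma^*$ be the polygon of $S^\infty v$. Then $\gamma^*$ is stationary and $L(\gamma^*)\le L(\gamma)$.

For $s\in[0,1]$, replace $\gamma$ on each interval $[k/N,(k+s)/N]$ by the shortest slew with the same endpoints. This deforms $\gamma$ into the polygon of $v$ through slews with speed at most $L$. Proposition \ref{prp:contract} continues the deformation to $\gamma^*$. Hence $\gamma^*$ lies on the route of $\gamma$.

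Since $S^\infty$ is locally constant, $\gamma^*$ does not change along any deformation allowed in the definition of a route. Moreover, $\gamma^*=\gamma$ if $\gamma$ is stationary. Each route therefore contains exactly one stationary slew, no slew of the route is shorter, and Point 3 holds.

Suppose that $\gamma$ has constant speed $L$ and that $L(\gamma^*)=L$. Then neither the sampling nor any update shortens the curve. For odd $k$, this forces $d_\cR(v_{k-1},v_{k+1})=2L/N$. So $\gamma$ is shortest between these waypoints, and the update leaves $v_k$ in place. The same then holds for even $k$. Thus $\gamma=\gamma^*$, which completes Point 1.

For Point 2, let $\gamma$ be short and stationary, and let $\sigma_j\to\gamma$ uniformly with $L(\sigma_j)\le L(\gamma)$. By lower semicontinuity of length on $[0,t]$ and on $[t,1]$, the arclength functions converge. The constant-speed parameterizations of $\sigma_j$ therefore also converge to $\gamma$. Local constancy of $S^\infty$ places them on the route of $\gamma$ for large $j$, so they equal $\gamma$ by Point 1.

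Point 4 holds because a locally constant map on the compact set $\cC_L$ takes finitely many values.
\end{proof}

The next corollary concerns warm-started guidance while the spacecraft, the target and the bright objects move.

\begin{cor}\label{cor:cont}
Let $R_0,R_1,h_i,\psi_i$ depend continuously on $s\in[0,1]$, with admissible endpoints and with Assumptions \ref{ass:reg} and \ref{ass:axes} satisfied for all $s$. Every short stationary slew at $s=0$ extends uniquely to a maximal continuous family $\gamma_s$ of short stationary slews. This family exists either on $[0,1]$, or on an interval $[0,s^*)$ with $L(\gamma_s)\to L_W$ as $s\to s^*$.

If only $R_0$ moves, with speed at most one, then $\gamma_s(t)$ moves with speed at most $\sin(\nu(1-t))/\sin\nu$, where $\nu=\pi L(\gamma_s)/L_W$.
\end{cor}
\begin{proof}
The vector field $X$ of Appendix \ref{app:reg} also works for nearby data. The constants of Proposition \ref{prp:reg} are therefore locally uniform in $s$, and its compactness statement remains valid when the data converge. Hence $S$ is jointly continuous in the chain and the data.

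Let $\gamma$ be short and stationary at $s_0$. For $s$ near $s_0$, push $\gamma$ along $X$ for a small time to make it admissible, and attach small slews to correct its endpoints. As $s\to s_0$, the result tends to $\gamma$ both uniformly and in length. Since \eqref{eq:rate} is uniform in $s$, the stationary slew on its route also tends to $\gamma$. It is the only short stationary slew in a fixed neighborhood of $\gamma$, because the radius on which $S^\infty$ is constant is uniform as well. This proves local existence, uniqueness and continuity.

If $\liminf L(\gamma_s)<L_W$ as $s\to s^*$, a subsequence converges to a short stationary slew at $s^*$, and the local statement extends the family. The speed bound is \eqref{eq:comp}.
\end{proof}

\begin{rmk}
Corollary \ref{cor:cont} provides a navigation field, in the sense of \cite{source}, for a governor that stores a route together with its reference $v$. Let $\gamma$ be the stationary slew from $v$ to the target on that route, and set $\rho=\dot\gamma(0)$. On the stored route, $\rho$ depends continuously on $v$ and vanishes only when the slew is complete. Tails of stationary slews are stationary, so for $\Delta\ge0$ the motion along $\gamma$ with $\dot L=-\Delta L$ solves $\dot v=\Delta\rho$. No destabilization term is needed. The topological obstructions to memoryless fields do not apply, since the route is part of the state.
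\end{rmk}

For non-overlapping cones, the restriction to short slews never excludes the global optimum of the rotation angle.

\begin{cor}\label{cor:disjoint}
Let $W=I_3$, and let the sets $\{g_i\ge0\}$ be pairwise disjoint. Then any two admissible attitudes are joined by a slew of length at most $\pi^2/2<2\pi$. A globally shortest slew is therefore the stationary slew of one of finitely many routes.
\end{cor}
\begin{proof}
For a unit quaternion $q$, the quantity $h_i^TR(q)e_i$ is the quadratic form of $q\mapsto-h_iqe_i$, an orthogonal involution of $\real^4$ with zero trace. In suitable coordinates $q=(q_1,q_2)\in\mathbb C^2$, it equals $|q_1|^2-|q_2|^2$. The surface $g_i=0$ thus lifts to a product of two circles. Any two of its points are joined on it by a curve at most $\pi/2$ times as long as their Euclidean distance.

Lift the eigenaxis rotation from $R_0$ to $R_1$, whose angle is at most $\pi$, and replace each maximal subarc on which some $g_i>0$ by such a curve. The result is admissible because the sets $\{g_i\ge0\}$ are disjoint. The last claim follows from Theorem \ref{trm:main}.
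\end{proof}

\subsection{Sharpness}
\begin{prp}\label{prp:sharp}
\leavevmode
\begin{enumerate}[1.]
\item For $W=I_3$, the threshold $2\pi$ in Theorem \ref{trm:main} cannot be increased.
\item If $e$ is not an eigenvector of $W$, there are single cones with sensor axis $e$ that admit arbitrarily short stationary slews which are not local minimizers.
\end{enumerate}
A positive threshold valid for all regular cones with given sensor axes thus exists if and only if Assumption \ref{ass:axes} holds.
\end{prp}
\begin{proof}
\emph{Point 1.} With one cone, start from a strictly admissible attitude and spin about $h$ through any angle greater than $2\pi$. This slew is a strictly admissible geodesic. It lifts to a great-circle arc longer than $\pi$, so it is not a local minimizer.

\emph{Point 2.} Let $b=We-(e^TWe)e\ne0$, and let $\|\cdot\|$ be the Euclidean norm. In terms of $s=R^Th$, the constraint boundary is the circle $s=e\cos\psi+u\sin\psi$, with $u^Te=0$ and $\|u\|=1$. On it,
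\[
F:=s^TWs=e^TWe+2\psi\,b^Tu+O(\psi^2),
\]
and the same error bound holds for derivatives in $u$. Parameterize the circle by arclength $x$, with $F$ maximal at $x=0$. As $\psi\to0$, we have $u(0)\to b/\|b\|$ and $F''(0)=-(2\|b\|+o(1))/\psi$.

At $x=0$, Lagrange's condition gives $Ws=\alpha s-\lambda e$ for some scalars $\alpha,\lambda$. Multiplying by $\partial s/\partial\psi$ shows that $\lambda\sin\psi\to\|b\|$, so $\lambda>0$. Then $s\times Ws=\lambda\,e\times s$. The spin about $h$ with $\omega=Zs(0)$ is therefore stationary, with multiplier $Z^2\lambda$.

Let $Q(x)$ satisfy $Q^Th=s(x)$ and $Q'=Q\hat w$, where $w=s'\times s$. Consider the slews $\exp(Zt\hat h)\,Q(x(t))$ with $x(t)=\epsilon\sin\pi t$. They have the endpoints of the spin, and their angular velocity is $Zs+\dot xw$. In $\int\omega^TW\omega\,dt$, the cross term is an exact derivative and integrates to zero. This integral therefore exceeds its value at $\epsilon=0$ by at most
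\[
\epsilon^2\bigl(\tfrac14Z^2F''(0)+\tfrac12\pi^2\|W\|\bigr)+o(\epsilon^2).
\]
For $Z=\psi^{1/3}$ and small $\psi$, the coefficient is negative. By the Cauchy--Schwarz inequality, the perturbed slews are shorter than the spin, whose length is $O(\psi^{1/3})$.
\end{proof}

\subsection{The Global Problem}
Theorem \ref{trm:main} and Corollary \ref{cor:disjoint} reduce the shortest slew among disjoint cones to a choice among finitely many routes. Since the sensors are fixed when the spacecraft is built, one might hope to prepare this choice offline and store it as a compact formula. The following theorem rules this out in the worst case.

\begin{trm}\label{trm:hard}
Let $W=I_3$ and $h_i=h$ for all $i$. There are a polynomial $P$ and an algorithm that, for each integer $m$, outputs in time polynomial in $m$ an admissible initial attitude and a layout of cones with the following properties:
\begin{enumerate}[1.]
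\item All cones have the same half-aperture $\psi\ge2^{-P(m)}$, and their axes are at least $10\psi$ apart;
\item Given $m$ in unary and an admissible target attitude, it is NP-hard to compute the length of the shortest slew to within $2^{-P(m)}$.
\end{enumerate}
The layout depends only on $m$. Hence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size circuits compute this length from the target to that accuracy, however much offline computation is spent on designing them.
\end{trm}
\begin{proof}
The proof is given in Appendix \ref{app:hard}.
\end{proof}

The reduction is from Subset Sum and uses exponentially small apertures and errors. It does not exclude efficient approximation to a fixed accuracy.

\section{Examples}
\subsection{Total Rotation Angle}
Consider several star trackers that must avoid the Sun, the Earth and the Moon, while an antenna must stay in an inclusion cone. For almost all apertures, Theorem \ref{trm:main} applies to any admissible slew of less than $360^\circ$, such as one returned by a sampling planner. If the optimum of its route turns through at most $180^\circ$, then $\nu\le\pi/2$ in Corollary \ref{cor:cont}. To first order, a change of the initial attitude then moves no point of the optimal slew by more than the change itself.

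\subsection{Kinetic Energy}
For the inertia used in \cite{source}, $W=J=\mathrm{diag}(918,920,1365)$, equation \eqref{eq:K} gives $L_W\approx156.2$. Every slew with total rotation below $L_W/\sqrt{1365}\approx242^\circ$ is thus short. Theorem \ref{trm:main} covers these slews for regular cones whose sensors lie on the body axes. By Proposition \ref{prp:sharp}, a narrow sensor mounted off these axes creates saddle points at much smaller angles.

\section{Conclusions}
For regular exclusion cones, every stationary slew shorter than a full turn minimizes the rotation angle on its route, and local descent reaches it from any guess on that route. For weighted costs, the same holds below an explicit aperture-independent length precisely when the sensors lie on principal axes. Computing the optimum over all routes to exponential accuracy is NP-hard, even for non-overlapping cones around a single bright object. These results support guidance schemes in which a discrete search proposes a route and a local method optimizes and tracks it.

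\appendices
\section{Proof of Proposition \ref{prp:reg}}\label{app:reg}
Let $G=\max\{0,g_1,\ldots,g_l\}$. Assumption \ref{ass:reg}, a partition of unity and compactness give a smooth vector field $X$ and a constant $c_0>0$ such that
\begin{equation}\label{eq:X}
\ip{\nabla g_i}{X}\le-1\quad\text{wherever }G\le c_0\text{ and }g_i\ge-c_0 .
\end{equation}
Where $G\le c_0$, any $\lambda_i\ge0$ supported on the indices with $g_i\ge0$ therefore satisfy
\begin{equation}\label{eq:mf}
\sum_i\lambda_i\le C\,\Bigl|\sum_i\lambda_i\nabla g_i\Bigr| .
\end{equation}

\emph{Point 1.} By \eqref{eq:X}, following $X$ from $R$ for time $G(R)$ defines a Lipschitz retraction of $\{G\le c_0\}$ onto $\cR$. Apply it to the unconstrained geodesic from $a$ to $b$.

\emph{Point 2.} The first and second derivatives of $g_i(\gamma)$ vanish almost everywhere on $\{\lambda_i>0\}$. The first fact gives $\ip{\nabla_t\dot\gamma}{\dot\gamma}=0$, so the speed is constant. The second gives
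\[
|\nabla_t\dot\gamma|^2=-\sum_i\lambda_iH_i(\dot\gamma,\dot\gamma)\le CL^2\sum_i\lambda_i .
\]
With \eqref{eq:mf}, this bounds the multipliers and the acceleration by $CL^2$. The Arzel\`a--Ascoli and Banach--Alaoglu theorems give the subsequence, and \eqref{eq:kkt} passes to the limit.

\emph{Point 3.} Let $D=d_\cR(a,b)$ and $U=\frac13\sum_i\max\{g_i,0\}^3$. Let $\gamma_k$ minimize $\int_0^1(\frac12|\dot\gamma|^2+kU(\gamma))\,dt$ over all $H^1$ curves in $SO(3)$ from $a$ to $b$. The minimum is at most $D^2/2$. The curves are therefore equicontinuous, and $G(\gamma_k)\to0$ uniformly. They satisfy $\nabla_t\dot\gamma_k=\sum_i\lambda_i\nabla g_i$, with $\lambda_i=k\max\{g_i,0\}^2$.

Let $\Lambda_k=\max_{i,t}\lambda_i(t)$. The quantity $\frac12|\dot\gamma_k|^2-kU$ is conserved and is at most $D^2/2$, so $|\dot\gamma_k|^2\le D^2+o(1)\Lambda_k$. If $\Lambda_k>0$, then $U(\gamma_k)$ attains its maximum at an interior time $t_k$. There,
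\[
0\ge k\frac{d^2}{dt^2}U(\gamma_k)\ge|\nabla_t\dot\gamma_k|^2+\sum_i\lambda_iH_i(\dot\gamma_k,\dot\gamma_k),
\]
and \eqref{eq:mf} gives $\sum_i\lambda_i(t_k)\le C|\dot\gamma_k(t_k)|^2$. Maximality of $U$ at $t_k$ also gives $\Lambda_k\le l^{2/3}\sum_i\lambda_i(t_k)$. Hence $\Lambda_k\le C(D^2+o(1)\Lambda_k)$, so $\Lambda_k$ is bounded. As in Point 2, a subsequence converges to a stationary slew, whose length is at most $D$.

\emph{Point 4.} Let $\gamma$ be stationary with small length $L$. Let $\sigma$ be a constant-speed slew with the same endpoints and $L(\sigma)\le L$. Both lie in one convex coordinate chart, in which we set $\eta=\sigma-\gamma$. The functional $\int(\frac12|\dot\sigma|^2+\sum_i\lambda_ig_i(\sigma))\,dt$ is no larger at $\sigma$ than at $\gamma$, and its first variation at $\gamma$ vanishes by \eqref{eq:kkt}. Taylor expansion and Point 2 give, in $L^2$ norms,
\[
0\ge C^{-1}\|\dot\eta\|^2-CL\|\eta\|\|\dot\eta\|-CL^2\|\eta\|^2 .
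\]
Since $\|\eta\|\le\|\dot\eta\|$, this forces $\eta=0$ when $L$ is below a suitable $\ell_0$. \hfill$\square$

\section{Proof of Theorem \ref{trm:hard}}\label{app:hard}
It suffices to treat large $m$. In this appendix, all $O(\cdot)$ constants are absolute and $\|\cdot\|$ is the norm of $L^2(0,1)$.

\emph{Step 1: Fixed weights.} Subset Sum is known to stay hard when the weights are preprocessed \cite{lobstein}. We need a version with weights of comparable size. List all three-element subsets $T_1,\ldots,T_p$ of $\{1,\ldots,m\}$. Set $n=2p$, $b=n+1$, $M=b^{m+p+1}$, and
\[
a_{2j-1}=M+b^{m+j},\qquad a_{2j}=a_{2j-1}+\sum_{i\in T_j}b^i .
\]
Then $a_i\in[M,2M]$ and $n\le M$. For $I\subseteq\{1,\ldots,p\}$, let $B'=\sum_{j\in I}a_{2j-1}+\sum_{i=1}^mb^i$. No carries occur in base $b$. Hence a subset of the weights sums to $B'$ if and only if some of the sets $T_j$, $j\in I$, partition $\{1,\ldots,m\}$. This is the NP-complete problem Exact Cover by 3-Sets \cite{garey}. With $B=2B'-\sum_ia_i$, it is therefore NP-hard to decide whether
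\begin{equation}\label{eq:subset}
\sum_i\epsilon_ia_i=B\quad\text{for some }\epsilon\in\{-1,1\}^n .
\end{equation}
Only the integer $B$, with $|B|\le2nM$, depends on $I$.

\emph{Step 2: The layout.} Take $h=[1~0~0]^T$, and write $R^T=E_3(x)E_2(-y)E_1(z)$, where $E_j$ is the rotation about the $j$-th axis. Then $x$ and $y$ are the longitude and latitude of $R^Th$, the angle $z$ is the roll about $h$, and
\begin{equation}\label{eq:euler}
|\omega|^2=\dot x^2+\dot y^2+\dot z^2+2\dot x\dot z\sin y .
\end{equation}
Each cone forbids a disc of radius $\psi$ for $R^Th$. Set
\[
\beta=M^{-18},\quad\chi=M^{-7},\quad\kappa=\tfrac1{2n},\quad\alpha_i=\tfrac{a_i}M,\quad\psi=\tfrac\beta2 .
\]
For $j=1,\ldots,2n-1$, define the set of \emph{openings} $O_j=\{0\}$ if $j$ is even, and $O_j=\{-\alpha_i,\alpha_i\}$ if $j=2i-1$. The blocked set
\[
\{Y\in[-4n,4n]:\ \mathrm{dist}(Y,O_j)\ge\chi\}
\]
is a union of $O(n)$ closed intervals of length one, which may overlap. For the $k$-th interval, with center $Y_k$, place a sensor axis at longitude $j\kappa+10k\beta$ and latitude $\beta Y_k$. This gives $O(n^2)$ identical cones whose axes are at least $9\beta>10\psi$ apart.

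The initial attitude is $(x,y,z)=(0,0,0)$. The target is $(1,0,\beta Z_1)$, with $Z_1=-2\tan(\kappa/2)B/M$. Define
\[
Q_0=2\cot\kappa\sum_i\alpha_i^2\le16n^2,\qquad\Gamma=\frac{2\tan^2(\kappa/2)}{M^2}\ge\frac{M^{-4}}8 .
\]

\emph{Step 3: A quadratic model.} For functions with $Y(0)=Y(1)=Z(0)=0$ and $Z(1)=Z_1$, let
\[
Q(Y,Z)=\int_0^1\bigl(\dot Y^2-Y^2+(\dot Z+Y)^2\bigr)dt .
\]
Suppose that $Y(j\kappa)\in O_j$ for all $j$, and let $\epsilon$ record the signs at the odd nodes. Let $Y_\epsilon$ take the same values at the nodes and solve $\ddot Y+Y=0$ between them. Direct integration gives
\[
\int(\dot Y_\epsilon^2-Y_\epsilon^2)=Q_0,\qquad\int Y_\epsilon=2\tan(\kappa/2)\sum_i\epsilon_i\alpha_i .
\]
The difference $V=Y-Y_\epsilon$ vanishes at the nodes, so $\int(\dot Y_\epsilon\dot V-Y_\epsilon V)=0$. Wirtinger's inequality gives $\int(\dot V^2-V^2)\ge(\int V)^2$. By the Cauchy--Schwarz inequality,
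\begin{align}
Q(Y,Z)&\ge Q_0+\Bigl(\int V\Bigr)^2+\Bigl(Z_1+\int Y_\epsilon+\int V\Bigr)^2\nonumber\\
&\ge Q_0+\Gamma\Bigl(\sum_i\epsilon_ia_i-B\Bigr)^2 .\label{eq:Q}
\end{align}

\emph{Step 4: Solvable instances.} Let $\epsilon$ solve \eqref{eq:subset}. Take $x=t$, $y=\beta Y_\epsilon$ and $z=-\beta\int_0^tY_\epsilon$. This curve ends at the target. The cones of the $j$-th group occupy longitudes $j\kappa+O(\beta M)$. At these longitudes, $Y_\epsilon$ is within $O(\beta M^2)<\chi/2$ of an opening, so the curve is admissible. By \eqref{eq:euler}, its length satisfies
\begin{equation}\label{eq:yes}
L^2\le1+\beta^2Q_0+O(\beta^4).
\end{equation}

\emph{Step 5: Unsolvable instances.} Suppose that \eqref{eq:subset} has no solution. We claim that every slew to the target satisfies
\begin{equation}\label{eq:no}
L^2\ge1+\beta^2\bigl(Q_0+\Gamma-O(M^{-5})\bigr).
\end{equation}
We may assume constant speed and $L^2\le1+\beta^2(Q_0+1)$. The latitude starts and ends at zero, so $|y|\le L/2<0.51$ and the angles are nonsingular along the slew. By \eqref{eq:euler}, $|\dot x|,|\dot z|\le L/\cos y<1.2$. The continuous angles therefore end at $(1,0,\beta Z_1)$, with no additional multiple of $2\pi$.

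Since $\|y\|\le\|\dot y\|/\pi$, the integral of the last term of \eqref{eq:euler} has modulus at most $(2.4/\pi)\|\dot y\|\|\dot z\|$. Hence
\[
L^2\ge1+\|\dot x-1\|^2+\tfrac12\bigl(\|\dot y\|^2+\|\dot z\|^2\bigr).
\]
With $Y=y/\beta$ and $Z=z/\beta$, this gives $\|\dot Y\|,\|\dot Z\|\le6n$, $|Y|\le3n$, and $\|\dot x-1\|=O(\beta M)$. Integrating \eqref{eq:euler} again,
\begin{equation}\label{eq:expand}
L^2\ge1+\beta^2Q(Y,Z)-O(\beta^3M^3).
\end{equation}

The slew crosses the longitude of each cone of the $j$-th group at a time $j\kappa+O(\beta M)$. At that time, $Y$ is outside the interior of the corresponding unit interval. It also differs from $Y(j\kappa)$ by at most $\|\dot Y\|\,O(\sqrt{\beta M})=O(\chi)$. It follows that $Y(j\kappa)$ cannot lie deeper than $O(\chi)$ inside any of these intervals.

In Step 2, choose the unit intervals in each component of the blocked set so that consecutive ones overlap in length at least $1/2$; there are still $O(n)$ of them. A point that is not deeper than $O(\chi)$ in any interval then lies outside the blocked set or within $O(\chi)$ of its boundary. Since $|Y|\le3n$, we obtain $\mathrm{dist}(Y(j\kappa),O_j)=O(\chi)$.

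Adding a piecewise linear function with nodal values $O(\chi)$ moves every $Y(j\kappa)$ into $O_j$. This changes $Q$ by $O(\chi M^2)=O(M^{-5})$. Equations \eqref{eq:Q} and \eqref{eq:expand} now prove \eqref{eq:no}.

\emph{Step 6: Encoding.} By \eqref{eq:yes} and \eqref{eq:no}, the optimal lengths in the two cases lie on opposite sides of $1+\beta^2(Q_0/2+\Gamma/4)$, each at a distance of at least $\beta^2\Gamma/8\ge M^{-40}/64$.

Replace the axes, the common value $\cos\psi$ and the two attitudes by rational data with angular errors at most $\beta^4$. The errors in the cones are absorbed by the tolerance $\chi$. The errors in the endpoints, which are far from all cones, change the optimal length by $O(\beta^4)$. Since $\log M$ is polynomial in $m$, all data can be computed in polynomial time, and only the target depends on $B$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{lee} U.~Lee and M.~Mesbahi, ``Feedback control for spacecraft reorientation under attitude constraints via convex potentials,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~50, no.~4, pp.~2578--2592, 2014.
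\bibitem{source} M.~M. Nicotra, D.~Liao-McPherson, L.~Burlion, and I.~V. Kolmanovsky, ``Spacecraft attitude control with nonconvex constraints: An explicit reference governor approach,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~8, pp.~3677--3684, 2020. arXiv:1905.00387.
\bibitem{nakano23} S.~Nakano, T.~W. Nguyen, E.~Garone, T.~Ibuki, and M.~Sampei, ``Explicit reference governor on SO(3) for torque and pointing constraint management,'' \emph{Automatica}, vol.~155, 111103, 2023.
\bibitem{nakano26} S.~Nakano, M.~Suzuki, M.~Ohashi, N.~Chikami, and S.~Otabe, ``Periodic event-triggered explicit reference governor for constrained attitude control on SO(3),'' arXiv:2604.04041, 2026.
\bibitem{sawant} M.~Sawant and A.~Tayebi, ``Dynamic constrained stabilization on the $n$-sphere,'' arXiv:2603.27382, 2026.
\bibitem{frazzoli} E.~Frazzoli, M.~Dahleh, E.~Feron, and R.~Kornfeld, ``A randomized attitude slew planning algorithm for autonomous spacecraft,'' in \emph{AIAA Guidance, Navigation, and Control Conf.}, 2001.
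\bibitem{tan} X.~Tan, S.~Berkane, and D.~V. Dimarogonas, ``Constrained attitude maneuvers on SO(3): Rotation space sampling, planning and low-level control,'' \emph{Automatica}, vol.~112, 2020.
\bibitem{biggs} J.~D. Biggs and L.~Colley, ``Geometric attitude motion planning for spacecraft with pointing and actuator constraints,'' \emph{J. Guid. Control Dyn.}, vol.~39, no.~7, 2016.
\bibitem{kim} Y.~Kim and M.~Mesbahi, ``Quadratically constrained attitude control via semidefinite programming,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~5, pp.~731--735, 2004.
\bibitem{eren} U.~Eren, B.~A\c{c}{\i}kme\c{s}e, and D.~P. Scharf, ``A mixed integer convex programming approach to constrained attitude guidance,'' in \emph{European Control Conf.}, pp.~1120--1126, 2015.
\bibitem{hidden} A.~Ramachandran, K.~Shu, and A.~L. Wang, ``Hidden convexity, optimization, and algorithms on rotation matrices,'' arXiv:2304.08596, 2023.
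\bibitem{abb} S.~B. Alexander, I.~D. Berg, and R.~L. Bishop, ``Geometric curvature bounds in Riemannian manifolds with boundary,'' \emph{Trans. Amer. Math. Soc.}, vol.~339, pp.~703--716, 1993.
\bibitem{akp} S.~Alexander, V.~Kapovitch, and A.~Petrunin, \emph{An Invitation to Alexandrov Geometry: CAT(0) Spaces}. Springer, 2019.
\bibitem{pp} D.~Panov and A.~Petrunin, ``Ramification conjecture and Hirzebruch's property of line arrangements,'' \emph{Compos. Math.}, vol.~152, 2016.
\bibitem{bowditch} B.~H. Bowditch, ``Notes on locally CAT(1) spaces,'' in \emph{Geometric Group Theory}, pp.~1--48, de Gruyter, 1995.
\bibitem{birkhoff} G.~D. Birkhoff, \emph{Dynamical Systems}. Amer. Math. Soc., 1927.
\bibitem{band} S.~Quinlan and O.~Khatib, ``Elastic bands: Connecting path planning and control,'' in \emph{IEEE Int. Conf. Robotics and Automation}, pp.~802--807, 1993.
\bibitem{canny} J.~Canny and J.~Reif, ``New lower bound techniques for robot motion planning problems,'' in \emph{IEEE Symp. Foundations of Computer Science}, pp.~49--60, 1987.
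\bibitem{montgomery} R.~Montgomery, ``Isoholonomic problems and some applications,'' \emph{Comm. Math. Phys.}, vol.~128, pp.~565--592, 1990.
\bibitem{milnor} J.~Milnor, ``Curvatures of left invariant metrics on Lie groups,'' \emph{Adv. Math.}, vol.~21, pp.~293--329, 1976.
\bibitem{docarmo} M.~P. do~Carmo, \emph{Riemannian Geometry}. Birkh\"auser, 1992.
\bibitem{lobstein} A.~Lobstein, ``The hardness of solving subset sum with preprocessing,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~4, pp.~943--946, 1990.
\bibitem{garey} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
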